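# On Competitiveness of Online Bookmark Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bookmark is a shortcut from the root of a directed graph of web pages to one of its nodes. The bookmark assignment problem chooses $k$ bookmarks once, for known access probabilities. This paper studies the problem online. Pages are requested one by one, and a page can be bookmarked only while it is visited. An online algorithm with $K$ bookmarks is compared, in the total number of clicks, with an optimal offline algorithm that maintains $k$ bookmarks under the same rules.

For trees of depth $D$, we give a deterministic $80$-competitive algorithm with $K=O(k\log D)$. For $k\ge\log D$, we show that this number of bookmarks is necessary for any constant ratio, even with randomization, and that the best ratio is $D^{\Theta(k/K)}$ when $k\le K\le k\log D/\log\log D$. For every $k$, a constant ratio requires $K=\Omega(k\log\log D)$. For arbitrary directed graphs with $n$ nodes, we give a randomized quasi-polynomial time algorithm for which both the ratio and $K/k$ are polylogarithmic in $n$. A ratio of $\Omega(\log n)$ is unavoidable on acyclic graphs when $K\le\sqrt n$.

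## 1 Introduction

### 1.1 Motivation and Formulation

Bookmarks save clicks when they point at, or a little above, the pages that a user is going to need. The $k$-Bookmark Assignment Problem ($k$-BAP) [2, 16] assumes that these needs are given by a fixed, known distribution. Real interests drift, and users replace their bookmarks as they browse. They cannot do so arbitrarily, since a page has to be reached before it can be bookmarked. We ask how close such a user can come to one who knows the entire future.

The same question arises whenever the nodes are states of a computation and the edges are steps that cannot be reversed. A bookmark is then a checkpoint, and the clicks measure recomputation.

Let $G=(V,E)$ be a directed graph with $n$ nodes, all reachable from a root $r$. Write $d(u,v)$ for the distance from $u$ to $v$, and $\mathrm{dep}(v)=d(r,v)$. The *depth* of $G$ is $D=\max_v\mathrm{dep}(v)$, and we assume $D\ge2$. As in [2], $G\oplus B$ is obtained from $G$ by adding an edge $(r,q)$ for each bookmark $q\in B$. A *click* is the traversal of one edge of $G\oplus B$. If a walk begins with the bookmark $(r,q)$, we say that it *starts from* $q$.

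**Online Bookmark Assignment Problem:**

INSTANCE: A rooted directed graph $G$, a capacity $K$, and requests $v_1,\dots,v_N\in V\setminus\{r\}$, revealed one at a time.

RULES: The set $B$ is initially empty and never has more than $K$ elements. In step $i$, the algorithm makes one or more walks from $r$ in $G\oplus B$, one of which visits $v_i$. At any moment it may bookmark the node it is visiting and delete any bookmarks.

GOAL: Minimize the total number of clicks.

Let $\mathsf{OPT}$ denote an optimal algorithm that knows all requests and has capacity $k\le K$. We use the same symbol for its cost. Note that $\mathsf{OPT}\ge N$.

An online algorithm is *$c$-competitive* if its expected cost is at most $c\cdot\mathsf{OPT}+a$ on every fixed request sequence, where $a$ does not depend on the sequence. Keeping one set of $k$ bookmarks forever is an offline strategy, so such a guarantee also holds against the best solution of $k$-BAP in hindsight. Logarithms are binary unless written $\ln$.

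### 1.2 Previous and Our Results

Asahiro, Miyano, Murata and Ono [2] proved that a greedy algorithm approximates the gain of $k$-BAP on directed acyclic graphs (DAGs) within $1-1/e$. They also proved that this factor is optimal under a standard complexity assumption. On trees, $k$-BAP is a directed $k$-median problem and is solvable in polynomial time [7, 13]. These results concern a single assignment. We know of no earlier competitive analysis of the problem above on general trees or DAGs.

We obtain the following results.

**(Trees)** A deterministic algorithm is $80$-competitive whenever $K\ge92k\log D$. For every integer $\alpha\ge1$, another one is $O(\alpha D^{1/\alpha})$-competitive with $K=4\alpha k$.

**(General graphs)** A randomized algorithm is $O(\log^9D\log^2n)$-competitive with $K=O(k\log^9D\log^2n)$. It uses $n^{O(\log D)}$ operations per request.

**(Lower bounds)** Every randomized algorithm has ratio

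- $\Omega(D^{k/(7K)})$ on some tree of depth $D$, if $k\ge\max\{2,\log D\}$;
- $\Omega(D^{8^{-K/k}})$ on some tree of depth $D$, for every $k$;
- $\Omega(\log n)$ on some DAG with at most $n$ nodes, if $K\le\sqrt n$.

Thus, for $k\ge\log D$, the price of not knowing the future on trees is a factor of $\Theta(\log D)$ in memory. That much memory gives a constant ratio, whereas any constant factor of extra memory leaves a ratio polynomial in $D$.

### 1.3 Related Work

If $G$ consists of disjoint paths leaving $r$ and only their ends are requested, the problem is essentially weighted paging. There, $K=2k$ suffices for a constant ratio [15, 17]. The clock in our tree algorithm follows Young's GreedyDual [17]. Online tree caching [4] is a different problem, in which the cached set must be closed under taking descendants. Dynamic hotlink structures [8] are measured against entropy bounds rather than an offline competitor.

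Geometrically spaced checkpoints are classical for traversing a path backwards [10, 14]. Online eviction heuristics for recomputation are analyzed in [12].

The closest competitive results replace the capacity by a rent per stored copy and unit of time. On a path this gives the online rectilinear Steiner arborescence problem, whose deterministic ratio for $N$ points is $\Theta(\log N/\log\log N)$ [3, 11]. In a metric space it gives the dynamic servers problem [6]. Storing copies at many scales, and charging to regions of space and time, are ideas from that line of work. Here we need a hard capacity, a branching graph, and a number of clicks that loses only a constant factor.

For general graphs we use the fractional updates of Alon et al. [1] and the rounding of Garg, Konjevod and Ravi [9]. We apply them to a tree of short sequences of nodes, as is done for online directed network design in [5]. All the properties that we need are proved below.

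### 1.4 Organization

Section 2 treats trees, and Section 3 treats general graphs. The lower bounds are proved in Section 4. Section 5 lists the remaining questions.

## 2 Competitive Guarantee for Trees

Let $G$ be a tree directed away from $r$. For an integer $s\ge1$, let $a_s(v)$ be the ancestor of $v$ at depth
$$\max\{0,\ (\lfloor \mathrm{dep}(v)/s\rfloor-1)s\}.$$
We always have $d(a_s(v),v)<2s$. A node $q\ne r$ equals $a_s(v)$ if and only if it is an ancestor of $v$ with $s\mid\mathrm{dep}(q)$ and $s\le d(q,v)<2s$.

A *scale* is a power of two. The algorithm has an integer clock $T$, initially $0$, and each increment of $T$ is called a *tick*. A *ticket* $(q,s)$ issued at time $T$ is valid while the clock is less than $T+s$. Between steps, the bookmarks are exactly the nodes with a valid ticket.

**Algorithm Ladder** (on a request $v$):

1. Let $s$ be the least scale such that, for every scale $s'\ge s$, the node $a_{s'}(v)$ is the root or is bookmarked.
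2. Walk from $a_s(v)$ to $v$.
3. For every scale $s'$, issue
   - a *ladder ticket* $(a_{s'}(v),s')$, unless $a_{s'}(v)=r$;
   - a *trail ticket* $(q,s')$ for each $q\neq r$ on the walk with $s'\mid\mathrm{dep}(q)$ and $d(q,v)\ge s'$.
4. While more than $K$ nodes have a valid ticket, increment $T$.

Every node that receives a ticket is already bookmarked or lies on the walk. The outcome of Line 4 can be computed before walking. Hence the algorithm can move to $a_s(v)$, delete the bookmarks that will not survive, and create only those that will. Its capacity is never exceeded. It does not need to know $k$.

**Theorem 1.** *On a tree of depth $D$, if $K\ge92k\log D$, then* Ladder *costs at most $80\,\mathsf{OPT}$ on every request sequence.*

*Proof.* Let $\tau$ be the final value of the clock, and put $\Phi=\mathsf{OPT}+k\tau$. Let $s_i$ be the scale chosen in Line 1 of step $i$. That step costs at most $2s_i$. Lemmas 2 and 3 below show that
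$$\sum_i2s_i\le40\Phi\qquad\text{and}\qquad K\tau\le46\Phi\log D.$$
The second inequality gives $2k\tau\le\Phi$, and therefore $\Phi\le2\,\mathsf{OPT}$. The first then gives the theorem. □

We begin with a counting lemma that all of our algorithms use.

**Lemma 1 (distinct ancestors).** *Consider any strategy with capacity $k$ on a tree, and an interval $I$ of steps in which it pays $c(I)$. For every integer $s\ge1$, the number of distinct non-root nodes $a_s(v_i)$ with $i\in I$ is at most $2k+c(I)/s$. If $I$ begins with the first step, the term $2k$ can be omitted.*

*Proof.* For each such node $q$, choose one $i\in I$ with $q=a_s(v_i)$, and consider the path from $q$ to $v_i$.

Suppose that the path contains a bookmark at the beginning of $I$. A bookmark has at most two ancestors at distance less than $2s$ whose depth is divisible by $s$. So this case occurs for at most $2k$ nodes $q$, and for none if $I$ begins with the first step.

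Otherwise, the first visit during $I$ to each node of the path comes from its parent. Working upwards from $v_i$, we see that the whole path is traversed during $I$. Charge $q$ to the first $s$ edges of the path. These edge sets are disjoint for distinct $q$, because the depth of each $q$ is divisible by $s$. □

We next bound the cost of the walks.

**Lemma 2 (clicks).** $\sum_i2s_i\le40\Phi$.

*Proof.* Call step $i$ *long* if $s_i\ge8$. For a long step, put $\sigma_i=s_i/2$ and $q_i=a_{\sigma_i}(v_i)$. By the minimality of $s_i$, the node $q_i$ is neither the root nor a bookmark of Ladder at the beginning of step $i$.

Let $T_i$ be the clock at the beginning of step $i$. Regard the ticks of this step as taking place after $\mathsf{OPT}$ has served $v_i$. We create two kinds of *tokens*, each with a node and a time.

- Each traversal of an edge of $G$ by $\mathsf{OPT}$ in step $i$ is a token. Its node is the head of the edge, and its time is $T_i$.
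- Each bookmark held by $\mathsf{OPT}$ during a tick from $T$ to $T+1$ gives a token. Its node is the bookmarked node, and its time is $T$.

There are at most $\Phi$ tokens.

Consider the visit of $\mathsf{OPT}$ to $v_i$ in step $i$, and follow its walk backwards. If the walk started from a bookmark, go back to the visit at which that bookmark was created. Continue in this way until the root is reached. The edges passed, together with the ticks during which these bookmarks waited, form a sequence of tokens. In chronological order, each token increases either the depth or the clock by one.

The sequence has at least $\mathrm{dep}(v_i)$ tokens. A long step $i$ *claims* the last $\sigma_i/4$ of them. If a claimed token has node $u$ and time $\theta$, then $u$ is an ancestor of $v_i$ and
$$d(u,v_i)\le\sigma_i/4,\qquad T_i-\sigma_i/4\le\theta\le T_i.\tag{1}$$

Suppose that long steps $i<j$ claim the same token, with node $u$. Put $z_j=\mathrm{dep}(q_j)+2\sigma_j$, which is a multiple of $\sigma_j$. We prove that
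$$\sigma_i\le\sigma_j\qquad\text{and}\qquad\mathrm{dep}(v_j)<z_j\le\mathrm{dep}(v_i).\tag{2}$$

By (1), $T_j-T_i\le\sigma_j/4$. Since $q_j$ is not bookmarked at the beginning of step $j$, it received no ticket of scale at least $\sigma_j/2$ in step $i$. Also by (1), $q_j$ is an ancestor of $u$, and hence of $v_i$, with
$$3\sigma_j/4\le d(q_j,u)<2\sigma_j.$$
If $d(q_j,v_i)<2\sigma_j$, then $q_j$ equals $a_{\sigma_j/2}(v_i)$ or $a_{\sigma_j}(v_i)$, so it received such a ticket. Therefore $d(q_j,v_i)\ge2\sigma_j>d(q_j,v_j)$, which is the second part of (2).

Moreover, $q_j$ is not on the walk of step $i$, for otherwise it received a trail ticket of scale $\sigma_j$. That walk therefore starts strictly below $q_j$, at a non-root node, and has length at least $s_i=2\sigma_i$. Thus
$$2\sigma_i<d(q_j,u)+d(u,v_i)<2\sigma_j+\sigma_i/4.$$
As $\sigma_i$ and $\sigma_j$ are powers of two, this gives $\sigma_i\le\sigma_j$ and proves (2).

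Now suppose that three long steps $i<j<l$ claim one token. By (1) and (2),
$$\mathrm{dep}(u)\le\mathrm{dep}(v_l)<z_l\le\mathrm{dep}(v_j)<z_j\le\mathrm{dep}(v_i)\le\mathrm{dep}(u)+\sigma_i/4 .$$
This is impossible, because $z_l$ and $z_j$ are distinct multiples of $\sigma_i$.

Each token is thus claimed at most twice, and $\sum_{i\text{ long}}\sigma_i/4\le2\Phi$. Since $2s_i=4\sigma_i$, the long steps contribute at most $32\Phi$ to the sum in the lemma. The other steps contribute at most $8N\le8\Phi$. □

It remains to show that the clock runs slowly.

**Lemma 3 (ticks).** $K\tau\le46\Phi\log D$.

*Proof.* Count the pairs consisting of a tick and a node that has a valid ticket just before that tick. By Line 4, there are at least $K\tau$ pairs. Tickets have scale at most $D/2$, so at most $\log D$ scales occur. Fix one scale $s$.

Step $i$ issues at most $2s_i/s$ trail tickets of scale $s$, and each lasts for at most $s$ ticks. By Lemma 2, these tickets account for at most $40\Phi$ pairs.

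For the ladder tickets, group the steps according to $\lfloor T_i/s\rfloor$. This gives at most $\tau/s+1$ intervals. The tickets of scale $s$ issued to one node in one interval cover at most $\min\{2s,\tau\}$ ticks. Applying Lemma 1 to $\mathsf{OPT}$, we see that ladder tickets of scale $s$ account for at most
$$\min\{2s,\tau\}\left(2k\left(\frac\tau s+1\right)+\frac{\mathsf{OPT}}s\right)\le6k\tau+2\,\mathsf{OPT}\le6\Phi$$
pairs. Summing over the scales proves the lemma. □

With fewer bookmarks, we can use fewer levels and treat each as a separate cache.

**Theorem 2.** *For every integer $\alpha\ge1$, there is a deterministic algorithm with capacity $4\alpha k$ that costs at most $(8\alpha\lceil D^{1/\alpha}\rceil+2)\,\mathsf{OPT}$ on every tree of depth $D$.*

*Proof.* Put $b=\lceil D^{1/\alpha}\rceil$. Keep a cache of $4k$ bookmarks for each $s\in\{1,b,\dots,b^{\alpha-1}\}$.

On a request $v$, process these values in decreasing order. If $a_s(v)$ is neither the root nor in cache $s$, a *miss* occurs. Empty that cache if it is full, walk from $a_{bs}(v)$ to $a_s(v)$, and insert $a_s(v)$. The starting node is the root or is in the preceding cache, so a miss costs at most $2bs$. Finally, reach $v$ from $a_1(v)$ at cost at most $2$.

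Divide the steps into phases at the times when cache $s$ is emptied. A completed phase contains $4k$ distinct non-root nodes $a_s(v_i)$, so $\mathsf{OPT}$ pays at least $2ks$ in it by Lemma 1. If there are $p\ge1$ completed phases, the number of misses is at most $4k(p+1)\le4\,\mathsf{OPT}/s$. If there are none, it is at most $\mathsf{OPT}/s$ by the last statement of Lemma 1. Each cache therefore costs at most $8b\,\mathsf{OPT}$. □

## 3 Competitive Guarantee for General Graphs

In a general graph, a request does not reveal which of its ancestors are useful. We therefore maintain weights on all possible ladders and sample from them.

Let $S$ be the least power of two with $S\ge D$. The scales are now $1,2,\dots,S$, and we put $h=\log S+2$. A *chain of scale $s$* is a sequence $(q_S,q_{S/2},\dots,q_s)$ of nodes such that, with $q_{2S}=r$,
$$d(q_{2s'},q_{s'})\le3s'\qquad\text{for all scales }s'\ge s.$$
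Under the prefix order, the chains form a tree rooted at the empty sequence. Its leaves are the chains of scale $1$. A leaf *serves* $v$ if $d(q_1,v)\le1$. A *cut for $v$* is a set of nonempty chains containing a prefix of every leaf that serves $v$.

Let $M\le2n^{h-1}$ be the number of nonempty chains, and set
$$\mu=\lceil\log M\rceil,\qquad\Lambda=8kh\mu,\qquad Q=4\Lambda h^3\mu,\qquad R=\lceil2h\ln D\rceil.$$

The algorithm again has a clock $T$. An *$s$-window* is a maximal period in which $\lfloor T/s\rfloor$ is constant. Each chain $e$ of scale $s$ has a weight $x_e$, which is reset to $1/M$ at the beginning of every $s$-window.

Let $y_e$ be the minimum of $1$ and the weights of all nonempty prefixes of $e$. Thus $y_e=1$ for the empty chain. For a nonempty chain $e$ with parent $e^-$, put $p_e=y_e/y_{e^-}$.

There are $R$ independent *samplers*. Each initially draws an independent uniform number $\theta_e\in[0,1]$ for every nonempty chain $e$. At any moment, its *sample* consists of the chains $e$ such that $\theta_a\le p_a$ for all nonempty prefixes $a$ of $e$. A chain $e$ is therefore in the sample with probability $y_e$. A sampler is *good* if, for every scale $s$, at most $Q$ chains of scale $s$ have been in its sample during the current $s$-window.

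To *store* a chain of scale $s$, walk from the last node of its stored parent, or from $r$ if $s=S$, to its own last node, and bookmark that node. This costs at most $3s+1\le4s$. The chain is discarded when the $s$-window ends. A node remains bookmarked as long as some stored chain ends in it.

**Algorithm Chains** (on a request $v$):

1. While there is a cut for $v$ of total weight less than $1$, perform an *augmentation*: multiply the weight of every chain in that cut by $1+1/s$, where $s$ is the chain's scale. Increment $T$ after every $\Lambda$-th augmentation, counted over the entire run.
2. If the sample of some good sampler contains a leaf serving $v$, choose one such leaf. Store its prefixes that are not yet stored, shortest first, and reach $v$ with at most two further clicks.
3. Otherwise, reach $v$ by a shortest path from $r$.

The weights and the clock depend only on the requests, not on the random numbers.

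**Theorem 3.** *On every rooted directed graph with $n$ nodes and depth $D$,* Chains *uses $O(k\log^9D\log^2n)$ bookmarks and is $O(\log^9D\log^2n)$-competitive. It performs $n^{O(\log D)}$ operations per request.*

*Proof.* In an $s$-window, each sampler causes at most $Q$ chains of scale $s$ to be stored. The number of bookmarks is thus at most $hRQ=O(kh^7\mu^2)$.

Let $\tau$ be the final clock value. Storing chains costs at most
$$\sum_s(\tau/s+1)\,RQ\cdot4s\le4hRQ\tau+8RQS.$$
By Lemma 5 below, Line 3 is executed with probability at most $(1-1/(2h))^R\le1/D$ for each request. The remaining expected cost is therefore at most $3N\le3\,\mathsf{OPT}$.

Lemma 4 below gives $\Lambda\tau\le2\mu(h\,\mathsf{OPT}+8kS)$. Hence the expected total cost is $O(h^7\mu^2)\,\mathsf{OPT}$ plus a term independent of the requests. Now substitute $h=O(\log D)$ and $\mu=O(\log D\log n)$.

By Lemma 4, each request causes $O(\mu S)$ augmentations. A minimum cut in the tree of chains can be found in $O(M)$ operations, and all samplers can be updated in $O(RM)$ operations. This gives the running time. □

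**Lemma 4 (augmentations).** *The total number $A$ of augmentations is at most $2\mu(h\,\mathsf{OPT}+8kS)$. A single request causes $O(\mu S)$ augmentations.*

*Proof.* We unfold the run of $\mathsf{OPT}$ into a *history tree*, whose root has label $r$. Whenever $\mathsf{OPT}$ traverses an edge of $G$, create a new child of the current history node and label it with the head of that edge. A bookmark points to the history node at which it was created. Clicking the bookmark returns to that node.

The run is then a strategy on the history tree with the same capacity and cost. Let $w_i$ be the history node at which it visits $v_i$ in step $i$.

The labels of $a_S(w_i),\dots,a_s(w_i)$ form a chain $e_s(i)$. Indeed, the first label is at distance at most $D\le S$ from $r$, and the distance from $a_{2s'}(w_i)$ to $a_{s'}(w_i)$ is at most $3s'$. Since $a_1(w_i)$ is the parent of $w_i$, the leaf $e_1(i)$ serves $v_i$.

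Furthermore, $a_s(w_i)$ determines $e_s(i)$. If it is the root, so are all the $a_{s'}(w_i)$ with $s'\ge s$. Otherwise it determines $\lfloor\mathrm{dep}(w_i)/s\rfloor$, and hence which of its ancestors each $a_{s'}(w_i)$ is.

Consider an $s$-window, and let $I$ be the interval of steps that begin in it. At most one other step overlaps the window. By Lemma 1, the steps overlapping the window have at most
$$2+2k+c(I)/s\le4k+c(I)/s$$
distinct chains $e_s(i)$, where $c(I)$ is the cost of $\mathsf{OPT}$ in $I$.

Every augmentation in step $i$ increases the weight of some $e_s(i)$. Within one $s$-window, a chain of scale $s$ is augmented at most $s\mu$ times, since its weight is then at least $2^\mu/M\ge1$. Consequently, at every moment,
$$A\le\mu\sum_s\bigl(4k(\tau+s)+\mathsf{OPT}\bigr)\le\mu\bigl(4kh\tau+8kS+h\,\mathsf{OPT}\bigr),$$
where $\tau\le A/\Lambda$ is the current clock value. The term $4kh\mu\tau$ is at most $A/2$, which proves the first statement.

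Suppose that step $i$ has so far made $A_i$ augmentations and $\tau_i\le A_i/\Lambda+1$ ticks. It overlaps at most $\tau_i/s+2$ windows of scale $s$. Charging only to the chains $e_s(i)$ gives $A_i\le\mu(h\tau_i+4S)$, and hence $A_i=O(\mu S)$. □

**Lemma 5 (sampling).** *After Line 1, each sampler is good and contains a leaf serving $v$ with probability at least $1/(2h)$.*

*Proof.* We first show that the sample contains such a leaf with probability at least $1/h$.

Every cut has weight at least $1$. By the max-flow min-cut theorem, there is a unit flow from the empty chain to the leaves serving $v$ whose value $f_e$ at each nonempty chain is at most $x_e$. Flow values do not increase down the tree, so $f_e\le y_e$.

Let $Z$ be the sum of $f_\ell/y_\ell$ over the sampled leaves $\ell$. Then $\mathbb E Z=1$. If $a$ is the longest common prefix of leaves $\ell$ and $\ell'$, both are sampled with probability $y_\ell y_{\ell'}/y_a$. A leaf has $h$ prefixes, including the empty one, so
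$$\mathbb EZ^2\le\sum_\ell f_\ell\sum_{a\text{ prefix of }\ell}\frac{f_a}{y_a}\le h.$$
Therefore $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/h$.

We next bound the probability that the sampler is not good. Fix a chain $e$ of scale $s$. During an $s$-window no prefix of $e$ is reset, so the values $y_a$ of its prefixes do not decrease. Suppose that an augmentation changes $y,p$ to $y',p'$. Then $p_a/p'_a\ge y_a/y'_a$ for each nonempty prefix $a$ of $e$. Taking products and sums over these prefixes, the probability that $e$ enters the sample at this augmentation is
$$y'_e-\prod_a\min\{p_a,p'_a\}\le y'_e\Bigl(1-\prod_a\frac{y_a}{y'_a}\Bigr)\le y'_e\sum_a\ln\frac{y'_a}{y_a}.$$
Each $y_a$ stays in $[1/M,1]$, and the logarithms telescope. Including the initial sample, the probability that $e$ has been sampled in the current window is at most
$$y_e\bigl(1+(h-1)\ln M\bigr)\le h\mu\,y_e,$$
where $y_e$ is its current value.

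An $s$-window contains at most $s\Lambda$ augmentations. Each raises the total weight of the chains of scale $s$ by less than $1/s$. That total is therefore at most $1+\Lambda\le2\Lambda$, and the expected number of chains of scale $s$ sampled in the window is at most $2\Lambda h\mu$.

By Markov's inequality, this number exceeds $Q$ with probability at most $1/(2h^2)$. A union bound over the scales shows that the sampler fails to be good with probability at most $1/(2h)$. Subtracting this from $1/h$ proves the lemma. □

## 4 Lower Bounds

Each lower bound uses a random request sequence, called an *epoch*. We bound the expected cost of every deterministic online algorithm from below, for any bookmarks that it holds initially. We bound the expected offline cost from above. Repeating independent epochs makes the additive constant negligible, and averaging over an algorithm's random bits extends the bound to randomized algorithms.

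For trees, take $\ell$ paths of length $D$ that share only the root. Fix integers
$$1\le x_1<\dots<x_{m+1}\le D/2$$
and probabilities $\pi_1,\dots,\pi_m$ with sum at most $1$. An epoch has rounds $t=1,\dots,D$.

Round $t$ begins with $\ell$ *front requests*, one for the node at depth $t$ on each path. If $t>D/2$, these are followed by $\ell$ independent *trials*. A trial picks a uniformly random path. With probability $\pi_j$, it requests the node at depth $t-x_j$ on that path, and with the remaining probability it requests nothing. Such a request is a *test of lag $x_j$*. We call the test *pending* in rounds $t-x_j,\dots,t$.

**Lemma 6.** *Suppose that $K\le\ell m/2$ and that $\pi_j(x_{j+1}-x_j)\ge g/m$ for all $j$. Then every online algorithm pays at least $g\ell D/4$ per epoch in expectation.*

*Proof.* Condition on everything before a trial in round $t$. On each path, consider the $m$ segments of depths $(t-x_{j+1},\,t-x_j]$. These $\ell m$ segments are disjoint, so at least half contain no bookmark.

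The last node of a segment with index $j$ is requested with probability $\pi_j/\ell$. If the segment has no bookmark, that request costs at least $x_{j+1}-x_j$. The trial therefore costs at least $g/2$ in expectation. There are at least $\ell D/2$ trials. □

**Theorem 4.** *For all $K\ge k\ge1$ and $D\ge2$, there are trees of depth $D$ on which every randomized online algorithm has competitive ratio*

**(i)** $\Omega(D^{k/(7K)-6/k})$, *provided that $k\ge2$;*

**(ii)** $\Omega(D^{8^{-K/k}})$.

*The implied constants are absolute.*

*Proof.* Every competitive ratio is at least $1$, as repeated requests for a child of the root show. In both parts below, the claim follows from this observation if the parameter $b$ is less than $2$. We may thus assume $b\ge2$.

(i) Put
$$\ell=\lfloor k/2\rfloor,\qquad m=\lceil2K/\ell\rceil,\qquad b=\lfloor(D/2)^{1/m}\rfloor,\qquad\eta=\frac{D^{-2/\ell}}{2e}.$$
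Then $\ell\ge k/3$ and $m\le7K/k$. Take $x_j=b^{j-1}$ and $\pi_j=\eta/(mx_j)$. Lemma 6 applies with $g=\eta(b-1)$.

The number $X_t$ of tests pending in round $t$ is a sum of independent indicators, one for each trial. Its mean is at most $\ell\sum_j(x_j+1)\pi_j\le2\eta\ell$. Hence
$$\Pr[X_t\ge\ell]\le\frac{(2\eta\ell)^\ell}{\ell!}\le(2e\eta)^\ell=D^{-2}.$$
With probability at least $1-1/D$, we have $X_t<\ell$ in every round.

In that case, the offline algorithm moves one bookmark along each path with the front requests. It also bookmarks the node of each test when the front passes it, and keeps this bookmark until the test. This uses at most $2\ell\le k$ bookmarks and $3\ell D$ clicks.

Otherwise it serves all requests from the root, at cost at most $2\ell D^2$. Its expected cost is thus at most $5\ell D$. The ratio is at least
$$\eta(b-1)/20=\Omega(D^{1/m-2/\ell}),$$
which proves (i).

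(ii) Put $\ell=k$, $m=\lceil2K/k\rceil\le3K/k$ and $b=\lfloor(D/2)^{2^{-m}}\rfloor$. Take
$$x_1=1,\qquad x_{j+1}=bx_j^2,\qquad\pi_j=\frac1{mx_j^2}.$$
Then $x_{m+1}=b^{2^m-1}\le D/2$, and Lemma 6 applies with $g=b-1$.

The offline algorithm now has one bookmark on each path. After the front request of round $t$, it keeps this bookmark at the shallowest node of a test pending on that path, or at depth $t$ if there is none. This position never moves upwards, so it can be updated during the front requests.

Let $Y_t$ be the sum of the lags of the tests pending on a fixed path in round $t$. Then
$$\mathbb EY_t\le\sum_j(x_j+1)\pi_jx_j\le2.$$
The next front request on this path costs at most $2+Y_t$. A test costs at most $1$ plus the sum of the lags of the *other* pending tests on its path. Since the trials are independent, its conditional expected cost is at most $3$.

The expected offline cost is therefore at most $7\ell D$. The ratio is at least $(b-1)/28=\Omega(D^{2^{-m}})$, which proves (ii). □

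Together with Section 2, this determines the memory needed on trees when $k\ge\log D$.

**Corollary 1.** *Consider trees of depth $D\ge4$, and deterministic or randomized algorithms.*

**(i)** *For $k\ge\log D$, a constant ratio is achievable with $K=O(k\log D)$ and requires $K=\Omega(k\log D)$.*

**(ii)** *For $k\ge\log D$ and $k\le K\le k\log D/\log\log D$, the best ratio is $\Omega(D^{k/(7K)})$ and $O(D^{16k/K})$.*

**(iii)** *For every $k$, a constant ratio requires $K=\Omega(k\log\log D)$.*

*Proof.* If $k\ge\log D$, then $D^{6/k}\le64$. All the lower bounds now follow from Theorem 4, and the upper bound in (i) is Theorem 1.

For the upper bound in (ii), serving every request from the root has ratio at most $D$, which suffices if $K<4k$. Otherwise, apply Theorem 2 with $\alpha=\lfloor K/(4k)\rfloor\ge K/(8k)$. Since $\alpha\le\log D\le D^{1/\alpha}$, the ratio is $O(D^{2/\alpha})$. □

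Finally, Theorem 1 does not extend to DAGs. The proof adapts the usual halving argument for online set cover.

**Theorem 5.** *For all sufficiently large $n$ and all $K\le\sqrt n$, there is a DAG with at most $n$ nodes on which every randomized algorithm with capacity $K$ has ratio $\Omega(\log n)$, even for $k=1$.*

*Proof.* Take $2K$ copies of the following graph, sharing only the root. There are $2^h$ *stems*, which are otherwise disjoint paths of length $h$ from the root, indexed by the binary strings of length $h$. For each string $w$ of length at most $h$, there is a sink with an edge from the end of every stem whose index begins with $w$. The total number of nodes is at most $2K(h+2)2^h$, so we can take $h=\Theta(\log n)$.

An epoch chooses a uniformly random copy and a uniformly random string of length $h$. It requests the sinks of the prefixes of that string in order of increasing length. Bookmarking the end of the chosen stem gives an offline cost of at most $3h+1$.

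With probability at least $1/2$, the online algorithm initially has no bookmark in the chosen copy. Condition on this event. Once it has served a prefix $w$ of length less than $h$, it has traversed, during this epoch, a whole stem whose index begins with $w$.

The next bit is uniform. In expectation, at least $h/2$ clicks have therefore been spent on stems that agree with $w$ but not with the next prefix. These sets of stems are disjoint for the $h$ possible lengths of $w$. The unconditional expected cost is thus at least $h^2/4$, and the ratio is $\Omega(h)$. □

## 5 Conclusion

On trees, a logarithmic factor of extra bookmarks lets an online algorithm match, up to a constant factor in clicks, an algorithm that knows all future requests. This factor is necessary when $k\ge\log D$. On arbitrary directed graphs, polylogarithmic factors in both memory and clicks suffice, using randomization and quasi-polynomial time.

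For $k<\log D$, the number of bookmarks needed for a constant ratio on trees lies between $\Omega(k\log\log D)$ and $O(k\log D)$, and we have not determined it. We also have not determined the best ratio for $K$ between $k\log D/\log\log D$ and $k\log D$. For general graphs, the exponents in Theorem 3 are far from the lower bounds, and it remains open what can be achieved in polynomial time.
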